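\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[dvipsnames]{xcolor}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{preview}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1}.}\ }{\par\medskip}

\newcommand{\demph}[1]{\emph{{\color{RoyalBlue}#1}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cN}{\mathcal{N}}
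\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rank}{rank}

\title{Exceptional activation exponents and identifiability of power neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial neural network with activation $x^r$ determines its weights, apart from the obvious redundancies, once the integer $r$ exceeds a threshold that grows with the width. We ask which real or complex exponents have this property for all widths and all weights at once. For real networks with two hidden layers and $r>0$ we give a complete answer: the exceptions are $1/2$ and the square roots of the positive integers. We also prove that an exponent with no rational power has the property at every depth, and deduce that a fixed architecture has only finitely many exceptional complex exponents. Finally, an isogeny of the Fermat cubic shows that, over the complex numbers, the exponent $1/3$ first becomes exceptional at three hidden layers.
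\end{abstract}

\section*{Introduction}

A basic question about a neural network is whether the function it computes determines its weights. Some ambiguity is always present. Neurons can be permuted, duplicated or left unused, and with a power activation $x^r$ they can also be rescaled. Any further ambiguity comes from a functional identity satisfied by the activation.

For positive integers $r$ the question belongs to the study of neurovarieties begun by Kileel, Trager and Bruna~\cite{KTB}. Finkel, Rodriguez, Wu and Yahl~\cite{FRWY} proved that general weights have no further ambiguity when $r$ exceeds a bound quadratic in the width. Kohn, Marchetti, Shabir, Shahverdi and Wang~\cite{KMSSW} observed that this proof covers every weight without inactive or redundant neurons. They also showed that the parameter map is regular at these weights when $r$ is larger still. For general weights, a linear bound gives finite identifiability~\cite{UBDC}; see also~\cite{MM}. General polynomial activations of high degree are treated in~\cite{KMMM,CH}. In all of these results the degree has to grow when the hidden widths grow and the other data stay fixed, because polynomials of bounded degree form a finite-dimensional space.

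To compute the activation degree threshold of the architecture $(3,2,1)$, the authors of \cite[Example~11]{FRWY} let $r$ vary over the positive real numbers and plot a Jacobian determinant against it. The real values serve there only to interpolate between integers. But they define networks too, and the obstruction from finite dimension disappears. So we ask for which exponents a network has no further ambiguity, whatever its widths and whatever its weights.

The answer depends on the arithmetic of $r$ and not on its size. With two hidden layers and real weights, the exponents $3/2$, $1/3$ and $\pi$ all have this property, and the positive exponents that do not are exactly
\[
\tfrac12,\quad 1,\quad \sqrt2,\quad \sqrt3,\quad 2,\quad \sqrt5,\quad\dots
\]
At any depth, an exception must have a rational power. We do not classify the rational exceptions beyond two hidden layers, but we show that a new one appears there for complex weights.

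For sigmoidal activations, identifiability without a bound on the width goes back to Fefferman~\cite{Fefferman} and to Vla\v{c}i\'c and B\"olcskei~\cite{VB}; see also~\cite{Zhang} on the linear independence of neurons. The exponent $-1$ is studied in~\cite{GRZ}, and conservation laws for non-integer powers are studied in~\cite{Conservation}. Results on the freeness of groups of one-variable maps involving powers~\cite{Cohen,Panazzolo} are close in spirit to the case of width two. To our knowledge, the exponents for which all reduced networks are identifiable have not been investigated before.

Section~\ref{s:networks} defines exceptional exponents and states the main results. Section~\ref{s:irrational} treats irrational exponents at any depth by means of Ax's theorem. Section~\ref{s:two} treats rational exponents with two hidden layers by counting zeros on generalized Fermat curves. Section~\ref{s:outlook} lists the cases that remain open.

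\section{Power networks and exceptional exponents}\label{s:networks}

\subsection{Background}

Throughout, $\KK$ is $\RR$ or $\CC$, the exponent $r\in\KK$ is nonzero, and $\one$ is a vector of ones. A \demph{germ} is a germ of a holomorphic or meromorphic function, at $\one\in\CC^{d}$ unless stated otherwise. If $P(\one)=1$, then $\log P$ is the logarithm vanishing at $\one$, and $P^\alpha=\exp(\alpha\log P)$.

\begin{definition}[Power network]
Let $(d_0,\dots,d_L)$ be an architecture, with $d=d_0$. Weights $\bw=(W_1,\dots,W_L)$ with $W_i\in\KK^{d_i\times d_{i-1}}$ are \demph{normalized} if $W_i\one=\one$ for all $i<L$. They define the \demph{power network}
\[
F_\bw=W_L\circ\sigma\circ W_{L-1}\circ\cdots\circ\sigma\circ W_1,
\]
a tuple of germs, where $\sigma$ raises each coordinate to the power $r$. The coordinates of $\sigma\circ W_i\circ\cdots\circ\sigma\circ W_1$ are the \demph{neurons} of the $i$-th hidden layer.
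\end{definition}

\begin{remark}
Normalization removes the scaling symmetry and the choice of branches. Take any network with activation $x^r$, near a point at which no activation receives the input zero, and move that point to $\one$ by a linear change of coordinates. If a neuron receives the input $c$ there, divide its incoming weights by $c$ and multiply its outgoing weights by $c^r$. The result is normalized. In the setting of \cite[Example~11]{FRWY}, with nonnegative weights on the positive orthant, this only rescales neurons by positive numbers.
\end{remark}

\begin{definition}[Reduced weights]
Normalized weights are \demph{reduced} if the rows of $W_i$ are pairwise distinct for every $i<L$, and $W_i$ has no zero column for every $i>1$.
\end{definition}

In the language of \cite{KMSSW}, these are the weights that are not subnetworks. Merging repeated neurons and deleting unused ones turns any nonzero network into a reduced one with the same function.

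\subsection{Main results and examples}

\begin{problem}
For which $r$ does the function $F_\bw$ determine the hidden widths and the reduced weights $\bw$, up to permutations of the neurons in each hidden layer?
\end{problem}

\begin{definition}
An exponent $r$ is \demph{exceptional} for $k$ hidden layers over $\KK$ if two reduced networks over $\KK$ with $k$ hidden layers compute the same function without differing by such permutations. The widths are arbitrary, and the hidden widths of the two networks may differ. We write $\Exc_k(\KK)$ for the set of these exponents.
\end{definition}

Our first result holds at every depth.

\begin{preview}{thm:irrational}
Suppose that none of $r,r^2,\dots,r^{k-1}$ is rational. Then $r\in\Exc_k(\KK)$ if and only if $r^k$ is a positive integer. In particular, if $r^j\notin\QQ$ for all $j\ge1$, then $r$ is not exceptional at any depth.
\end{preview}

Our second result solves the problem for two hidden layers.

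\begin{preview}{thm:two}
A real number $r>0$ lies in $\Exc_2(\RR)$ if and only if $r^2\in\ZZ$ or $r=1/2$. The same holds for $\Exc_2(\CC)$ provided that $r\notin\{3/2,5/2,7/2,\dots\}$.
\end{preview}

Both kinds of exception already occur with nonnegative weights.

\begin{example}\label{ex:roots}
Suppose that $r^k=n\in\ZZ_{>0}$. If $W_2,\dots,W_k$ are identity matrices, the last hidden layer consists of $n$-th powers of linear forms. Any $n+2$ such powers in two variables are linearly dependent. Moving some terms of a relation to the other side gives two different reduced networks with the same function.
\end{example}

\begin{example}\label{ex:half}
Let $r=1/2$, and put $a=\sqrt{x_1+x_2}$, $b=\sqrt{x_1}$ and $c=\sqrt{x_2}$. From $a^2=b^2+c^2$ we get $2(a+b)(a+c)=(a+b+c)^2$. Squaring both sides then verifies
\[
\sqrt{a+b}+\sqrt{a+c}=\sqrt{(1+\sqrt2)(\sqrt2\,a+b+c)}.
\]
After normalization, the two sides are reduced networks with architectures $(2,3,2,1)$ and $(2,3,1,1)$.
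\end{example}

\subsection{Reduction to linear independence}

As in \cite{KTB,FRWY,VB}, identifiability comes down to the linear independence of neurons. For a given $d$, define sets of germs by $\cN_0=\{x_1,\dots,x_d\}$ and
\[
\cN_k=\{Q^r:\ Q\in\Span_\KK\cN_{k-1},\ Q(\one)=1\}.
\]
Every nonempty finite subset of $\cN_k$, $k\ge1$, is the last hidden layer of a reduced network. Indeed, write the corresponding germs $Q$ in terms of distinct elements of $\cN_{k-1}$, keep only those that are used, and continue downwards.

\begin{lemma}\label{lem:independence}
We have $r\notin\Exc_k(\KK)$ if and only if $\cN_k$ is linearly independent over $\KK$ for every $d$.
\end{lemma}

\begin{proof}
If $\cN_k$ is dependent, then one neuron is a combination of $n$ others with nonzero coefficients. Here $n\ge2$, as all neurons take the value $1$ at $\one$. The two sides are computed by reduced networks whose last hidden layers have widths $1$ and $n$.

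Now suppose that $\cN_k$ is independent. Substituting $\sigma(x)$ for $x$ is an injective linear map on germs that sends $\cN_i$ into $\cN_{i+1}$, so $\cN_i$ is independent for all $i\le k$. By induction on the layer, the neurons in each layer of a reduced network are therefore distinct. Its last hidden layer consists exactly of the elements of $\cN_k$ that occur in the expansion of some coordinate of $F_\bw$. Thus $F_\bw$ determines this layer and $W_L$ up to a permutation. Since $Q^r$ determines $Q$, it also determines the function of the reduced network $(W_1,\dots,W_{L-1})$, and we conclude by induction on $L$.
\end{proof}

\begin{lemma}\label{lem:shallow}
Let $\ell_1,\dots,\ell_m$ be distinct linear forms with $\ell_j(\one)=1$. If $\alpha\notin\ZZ_{\ge0}$, then $\ell_1^\alpha,\dots,\ell_m^\alpha$ are linearly independent over $\CC$.
\end{lemma}

\begin{proof}
Choose $v$ so that the numbers $c_j=\ell_j(v)$ are distinct, and restrict a relation $\sum\lambda_j\ell_j^\alpha=0$ to the line $\one+zv$. The coefficient of $z^h$ is $\binom{\alpha}{h}\sum\lambda_jc_j^h$, and $\binom{\alpha}{h}\neq0$. The Vandermonde determinant gives $\lambda=0$.
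\end{proof}

\section{Identifiability for irrational exponents}\label{s:irrational}

In this section we assume that $r,\dots,r^{k-1}\notin\QQ$, and we allow complex weights.

\subsection{A prior transcendence result by Ax}

We use the functional form of Schanuel's conjecture. Its relevance to power functions is well known; see for example~\cite{Zilber}.

\begin{theorem}[Ax \cite{Ax}]\label{thm:ax}
Let $y_1,\dots,y_n$ be holomorphic germs that vanish at $\one$ and are linearly independent over $\QQ$. Then
\[
\trdeg_\CC\CC(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ \ge\ n+\rank\left(\partial y_i/\partial x_j\right).
\]
\end{theorem}

The work lies in checking the hypothesis for all weights. When $r$ is algebraic, neurons in different layers can be multiplicatively dependent. For instance, $r^2=r+1$ gives $P^{r^2}=P\cdot P^r$.

\subsection{Powers of nested sums}

A neuron with a single input is a power of an earlier neuron. We therefore record only the places where a network forms a proper sum.

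\begin{definition}
Let $P_1,\dots,P_n$ be germs with value $1$ at $\one$, with assigned \demph{levels} $0\le h_1\le\dots\le h_n\le k-1$. For $0\le s\le n$, an \demph{$s$-sum} of level $0$ is a nonzero linear form in $x$. An $s$-sum of level $h$, where $1\le h\le k-1$, is an expression
\[
\sum_{j\le s,\ h_j<h}a_jP_j^{\,r^{h-h_j}}
\]
with at least two nonzero coefficients $a_j\in\CC$. Two sums are \demph{similar} if they have the same level and proportional coefficients. The sequence is a \demph{tower} if it begins with $x_1,\dots,x_d$ at level $0$, each $P_s$ is given as an $(s-1)$-sum of level $h_s$, and no two of its members are similar.
\end{definition}

\begin{lemma}\label{lem:tower}
For every normalized network with $k$ hidden layers there is a tower such that each neuron of the $i$-th hidden layer equals $P_j^{\,r^{i-h_j}}$ for some $j$ with $h_j<i$.
\end{lemma}

\begin{proof}
Start with the coordinates and the other linear forms of the first layer. Suppose that the first $i<k$ layers have been treated. A neuron of the next layer is $Q^r$, where $Q=\sum a_jP_j^{\,r^{i-h_j}}$ and $\sum a_j=1$. If only one $a_j$ is nonzero, then $Q^r$ already has the required form. Otherwise append $Q$ at level $i$, unless a similar, and hence equal, sum is present.
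\end{proof}

Let $A$ be the $\QQ$-span of $1,r,\dots,r^k$, and let $B$ be a basis of $A$ that contains $1$. Given a tower, let $\cG_s$ be the following list of $d+s|B|$ germs:
\[
x_1,\dots,x_d,\qquad \log P_j,\qquad P_j^\beta\qquad(j\le s,\ \beta\in B\setminus\{1\}).
\]
Let $E_s$ be the field of germs that are algebraic over $\CC(\cG_s)$. By induction on $s$, it contains $P_j^\alpha$ for all $j\le s$ and $\alpha\in A$. It thus contains every $s$-sum and every rational power of $P_{s+1}$.

\begin{proposition}\label{prop:tower}
For every tower and every $s$, the list $\cG_s$ is algebraically independent over $\CC$. In particular, $P_s^\alpha\notin E_{s-1}$ for $\alpha\in A\setminus\QQ$.
\end{proposition}

\begin{proof}
Call the algebraic independence of $\cG_s$ statement $(T_s)$. We prove it together with the following statement.
\begin{itemize}
\item[$(M_s)$] Every $s$-sum is a nonzero germ. If $C_1,\dots,C_e$ are $s$-sums, no two of $C_1,\dots,C_e$, $P_1,\dots,P_s$ are similar, and
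\begin{equation}\label{eq:mult}
\prod_{i\le e}C_i^{n_i}\prod_{j\le s}P_j^{\alpha_j}\in\CC^*\qquad(n_i\in\ZZ,\ \alpha_j\in A),
\end{equation}
then all $n_i$ and $\alpha_j$ are zero.
\end{itemize}
Statement $(M_0)$ is unique factorization in $\CC[x]$.

\smallskip
\emph{Step 1: $(T_d)$ holds, and for $s>d$ the statements $(T_{s-1})$ and $(M_{s-1})$ imply $(T_s)$.}
Suppose that $s\ge d$ and that $\log P_1,\dots,\log P_s$ are linearly independent over $\CC$. Then the $s|B|$ germs $\beta\log P_j$, with $\beta\in B$ and $j\le s$, are independent over $\QQ$, and their Jacobian has rank $d$. They and their exponentials lie in $E_s$. Theorem~\ref{thm:ax} gives $\trdeg E_s\ge d+s|B|$, which is $(T_s)$. This proves $(T_d)$, and hence $(T_s)$ for $s\le d$.

Let $s>d$. By $(M_{s-1})$, the germ $\log P_s$ and the germs $\beta\log P_j$ with $j<s$ are independent over $\QQ$. By Theorem~\ref{thm:ax}, they and their exponentials generate a field of transcendence degree greater than $d+(s-1)|B|$. All of these generators other than $\log P_s$ lie in $E_{s-1}$, so $\log P_s\notin E_{s-1}$. Together with $(T_{s-1})$, this shows that $\log P_1,\dots,\log P_s$ are independent over $\CC$, as needed.

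\smallskip
\emph{Step 2: $(T_s)$ and $(M_{s-1})$ imply $(M_s)$.}
Put $E=E_{s-1}$. For a positive integer $b$, the germs $z_\beta=P_s^{\beta/b}$ with $\beta\in B\setminus\{1\}$ are algebraically independent over $E$ by $(T_s)$. Choose $b$ so that each of the finitely many powers of $P_s$ under consideration is an $E^*$-multiple of a Laurent monomial in $z$. This monomial is $1$ exactly when the exponent is rational. We work in the factorial ring $E[z^{\pm1}]$.

An $s$-sum that does not involve $P_s$ is a unit of this ring, by $(M_{s-1})$. Any other $s$-sum has some level $h>h_s$ and has the form
\[
C=aP_s^{\rho}+R,\qquad a\ne0,\qquad\rho=r^{h-h_s}\notin\QQ.
\]
Here $R$ is either an $(s-1)$-sum of level $h$ or a nonzero multiple of one power $P_j^\alpha$ with $j<s$. Thus $R\in E^*$, and $C$ is a binomial. It is neither zero nor a unit.

Consider \eqref{eq:mult}, and omit the $C_i$ with $n_i=0$. If no $C_i$ involves $P_s$, then $P_s^{\alpha_s}\in E$, so $\alpha_s\in\QQ$. Raise \eqref{eq:mult} to a power that makes $\alpha_s$ an integer and apply $(M_{s-1})$ to the sums $C_1,\dots,C_e,P_s$. All exponents vanish.

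Suppose instead that $C_1=a_1P_s^{\rho_1}+R_1$ involves $P_s$. A prime factor $\pi$ of $C_1$ must divide another of the sums, say $C_2=a_2P_s^{\rho_2}+R_2$. Then
\begin{equation}\label{eq:modpi}
P_s^{\rho_i}\equiv-R_i/a_i\pmod\pi\qquad(i=1,2).
\end{equation}
If $C_1$ and $C_2$ have the same level, then $R_1/a_1-R_2/a_2$ is the zero germ. By $(M_{s-1})$ all its coefficients vanish, so $C_1$ and $C_2$ are similar, a contradiction.

Hence the levels differ, and $\rho_1/\rho_2\notin\QQ$. Passing to the quotient by $\pi$ lowers the transcendence degree over $E$ by only one. So the two monomials in \eqref{eq:modpi} have parallel exponent vectors. This means that $m_1\rho_1-m_2\rho_2=m_0$ for integers $m_0,m_1,m_2$ with $m_1m_2\neq0$. Moreover $m_0\ne0$, since $\rho_1/\rho_2\notin\QQ$. Now \eqref{eq:modpi} gives the identity
\[
(-R_1/a_1)^{m_1}(-R_2/a_2)^{-m_2}=P_s^{m_0}\qquad\text{in }E.
\]
Those $R_i$ that are sums have distinct levels greater than $h_s$, so this identity contradicts $(M_{s-1})$.
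\end{proof}

\subsection{Deep networks and irrational exponents}

\begin{theorem}\label{thm:irrational}
Suppose that none of $r,r^2,\dots,r^{k-1}$ is rational. Then $r\in\Exc_k(\KK)$ if and only if $r^k$ is a positive integer. In particular, if $r^j\notin\QQ$ for all $j\ge1$, then $r$ is not exceptional at any depth.
\end{theorem}

\begin{proof}
One direction is Example~\ref{ex:roots}. If $r\in\Exc_k(\KK)$, then Lemmas~\ref{lem:independence} and~\ref{lem:tower} give a tower and a relation $\sum_{j\le s}c_jP_j^{\,r^{k-h_j}}=0$ with $c_s\ne0$. Hence $P_s^{\,r^{k-h_s}}\in E_{s-1}$. Proposition~\ref{prop:tower} shows that $r^{k-h_s}$ is rational, so $h_s=0$. Then $P_1,\dots,P_s$ are linear forms, and Lemma~\ref{lem:shallow} gives $r^k\in\ZZ_{>0}$.
\end{proof}

For a bounded width, this yields a version of the activation degree threshold that holds on the whole complex plane.

\begin{corollary}\label{cor:finite}
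Fix $L$ and $D$. For all $r\in\CC$ outside a finite set of algebraic numbers, the following hold for networks with $L$ layers and all widths at most $D$.
\begin{enumerate}
\item[(i)] Reduced weights with the same function differ by permutations of neurons.
\item[(ii)] On the space of normalized weights, the differential of $\bw\mapsto F_\bw$ is injective at every reduced weight.
\end{enumerate}
\end{corollary}

\begin{proof}
First let $r$ be transcendental. Then (i) follows from Theorem~\ref{thm:irrational}. For (ii), take $k=L-1$ and $B=\{1,r,\dots,r^k\}$. The inputs and the neurons of a reduced network are distinct members of $\cG_n$, so they are algebraically independent. Let $Q_j^r$ be the neurons of the last hidden layer, and let a dot denote the derivative along a vector in the kernel. Then
\[
0=\sum_jQ_j^r\left(\dot W_Le_j+r\,\frac{\dot Q_j}{Q_j}\,W_Le_j\right).
\]
Each bracket is rational in the inputs and the earlier neurons, so it vanishes. Since $\dot Q_j(\one)=0$, we get $\dot W_L=0$. Since $W_Le_j\ne0$, we get $\dot Q_j=0$. Induction on $L$ gives $\dot\bw=0$.

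The Taylor coefficients of $F_\bw$ at $\one$ are polynomials in $r$ and $\bw$. For given architectures, the triples $(r,\bw,\bw')$ violating (i) therefore form a constructible set, as do the triples $(r,\bw,\dot\bw)$ violating (ii). By Chevalley's theorem their projections to the $r$-line are constructible. These projections contain no transcendental number, so they are finite.
\end{proof}

For integers $r$, Corollary~\ref{cor:finite} recovers the existence of the thresholds in \cite[Theorem~18]{FRWY} and \cite{KMSSW}, although not their explicit bounds. The exceptions to (i) and (ii) are different.

\begin{example}\label{ex:golden}
Let $r=(1+\sqrt5)/2$. It has no rational power, so it is never exceptional. Take $W_1=W_2=I_2$ and $W_3=(1,1)$. Varying $W_3$, the first row of $W_1$ and the second row of $W_2$ gives, up to scalars, the tangent vectors
\[
x_1^{r^2},\qquad x_2^{r^2},\qquad x_1^{r^2-1}x_2-x_1^{r^2},\qquad x_1^rx_2^{r^2-r}-x_2^{r^2}.
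\]
They are dependent because $r^2=r+1$. So this reduced weight is identifiable, but the differential there is not injective.
\end{example}

\section{Two-hidden-layer setting}\label{s:two}

For a rational exponent every neuron is an algebraic function, and transcendence is of no use. The Wronskian bounds in \cite{FRWY} depend on the number of terms, which is now unbounded. We replace both tools by a count of zeros that is independent of the width.

In this section $r=p/q>0$ in lowest terms, with $q\ge2$, until the proof of Theorem~\ref{thm:two}.

\subsection{Sums on generalized Fermat curves}

Let $t_1,\dots,t_m\in\CC$ be distinct, with $m\ge3$. Put $u_j=(t-t_j)^{1/q}$, let $K$ be the field generated over $\CC(t)$ by the ratios $u_i/u_j$, and let $X$ be its smooth projective curve. By Kummer theory, $X\to\mathbb{P}^1$ is Galois with group $\mu_q^m/\mu_q$. The group is generated by the maps $\tau_j$ that multiply $u_j$ by a primitive $q$-th root of unity and fix the other $u_i$. The fiber $X_j$ over $t_j$ consists of
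\[
N=q^{m-2}
\]
points, and $\tau_j$ fixes each of them. We regard the $u_j$ as homogeneous coordinates on $X$. Then $u_j$ has simple zeros along $X_j$ and no others.

Put $U_j=u_j^p$. These are linearly independent, since $\mu_q^m$ acts on them by distinct characters. A \demph{Fermat sum} is a nonzero combination $\sum a_jU_j$, and its \demph{support} is $\{j:a_j\neq0\}$. It has $pN$ zeros on $X$, counted with multiplicity. A \demph{Kummer pair} is a pair of non-proportional Fermat sums whose quotient is a $q$-th power in $K$.

The first lemma is the classical argument for the independence of radicals; compare~\cite{CO}.

\begin{lemma}\label{lem:kummer}
If $r\in\Exc_2(\KK)$, then for some $t_1,\dots,t_m\in\KK$ there are three Fermat sums with coefficients in $\KK$, any two of which form a Kummer pair.
\end{lemma}

\begin{proof}
Take distinct, linearly dependent neurons $Q_i^r\in\cN_2$. Write $Q_i=\sum_{j=1}^ma_{ij}\ell_j^r$ with distinct normalized linear forms $\ell_j$, adding unused ones so that $m\ge3$. Choose $v\in\KK^d$ for which the numbers $t_j=-\ell_j(v)$ are distinct. Restrict to $x=\one+v/t$ with $t$ near $\infty$, so that $\ell_j=(t-t_j)/t$. Up to a common factor, the $Q_i$ become Fermat sums. They are pairwise non-proportional because their coefficient vectors are distinct and have sum $1$.

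Pass to a minimal dependent subset of the restricted neurons, say those with indices $1,\dots,n$. Then $n\ge3$. The germs $y_i=(Q_i/Q_1)^r$ satisfy a linear relation that is unique up to scaling and has no zero coefficient. Every automorphism of the Galois extension $K(y_1,\dots,y_n)/K$ multiplies each $y_i$ by a root of unity and fixes $y_1=1$. By the uniqueness of the relation, it fixes every $y_i$. Hence $y_i\in K$. Since $(Q_i/Q_1)^p=y_i^q$ and $\gcd(p,q)=1$, each $Q_i/Q_1$ is a $q$-th power in $K$.
\end{proof}

We next bound the vanishing of a Fermat sum along one fiber, by the counting argument of Odlyzko~\cite{Odlyzko}.

\begin{lemma}\label{lem:count}
Let $R$ be a Fermat sum whose support $S$ does not contain $j$. Its order at each point of $X_j$ is a multiple of $q$. For $h\ge1$, this order is at least $hq$ at no more than $N/q^h$ points of $X_j$. If $q=3$ and $R$ vanishes at exactly $N/3$ points of $X_j$, then $|S|=2$.
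\end{lemma}

\begin{proof}
Fix branches of $(t-t_i)^r$ at $t_j$ for $i\in S$. Near a point of $X_j$, the sum $R$ is a unit times
\begin{equation}\label{eq:local}
\sum_{i\in S}\epsilon_ia_i(t-t_i)^r,\qquad\epsilon\in\mu_q^S.
\end{equation}
As the point varies, $\epsilon$ is equidistributed modulo a common factor. The first claim holds because $t-t_j$ has order $q$.

Put $c_i=a_i(t_j-t_i)^r\neq0$. As $r\notin\ZZ$, the order is at least $hq$ exactly when
\[
\sum_{i\in S}\epsilon_ic_i(t_j-t_i)^{-e}=0\qquad(0\le e<h).
\]
By the Vandermonde determinant, this system has no solution if $|S|\le h$, and otherwise determines $h$ of the $\epsilon_i$ from the rest. This proves the second claim.

Suppose that equality holds for $q=3$ and $h=1$, and fix $i_0\in S$. Then $(\sum_{i\ne i_0}\epsilon_ic_i)^3=-c_{i_0}^3$ for all choices of the $\epsilon_i$. If the sum contained two indices $i$ and $i'$, the character $\epsilon_i^2\epsilon_{i'}$ would occur on the left with coefficient $3c_i^2c_{i'}\neq0$. So $|S|=2$.
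\end{proof}

We fix the following notation. Let $(Q,Q')$ be a Kummer pair, write $Q/Q'=g^q$ with $g\in K$, and let $j$ lie in the support of $Q$ or of $Q'$. Put $U=U_j$ and $\tau=\tau_j$, so that $\tau U=\zeta U$ for a primitive $q$-th root of unity $\zeta$. Write
\[
Q=aU+R,\qquad Q'=bU+R',\qquad\Delta=aR'-bR=aQ'-bQ\neq0,
\]
where $R$ and $R'$ do not involve $U$. Direct expansion gives
\begin{equation}\label{eq:difference}
\left(\frac{\tau g}{g}\right)^q-1=\frac{(\zeta-1)\,U\Delta}{Q\cdot\tau Q'}.
\end{equation}
In particular, $\tau g\ne g$. At a point of $X_j$ we write $\alpha=\ord Q$ and $\beta=\ord Q'$, so that $\alpha\equiv\beta\pmod q$. The point is \demph{ordinary} if $\alpha=\beta=0$, that is, if neither $R$ nor $R'$ vanishes there. Let $N_0$ be the number of ordinary points.

Note that $R\neq0$. Otherwise $R'\ne0$, and Lemma~\ref{lem:count} gives a point with $\alpha=p$ and $\beta=0$. Likewise $R'\ne0$. So each member of a Kummer pair has at least two terms, and Lemma~\ref{lem:count} gives
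\begin{equation}\label{eq:ordinary}
N_0\ge(1-2/q)N.
\end{equation}
We record two further facts.
\begin{enumerate}
\item[(a)] At an ordinary point, $\tau g/g-1$ has order at least $p$. Indeed, $g$ is a unit at this fixed point of $\tau$, so $\tau g/g$ takes the value $1$, and \eqref{eq:difference} applies.
\item[(b)] If $b=0$, then $(Q,\tau Q)$ is also a Kummer pair, because $\tau Q/Q=(\tau g/g)^q$ and $a,R\neq0$.
\end{enumerate}

\subsection{Denominator at least three}

The function $g$ has degree at most $pN/q$, and yet it agrees with $\tau g$ to order $p$ on much of $X_j$. The idea of comparing an element of an abelian extension with its conjugate under inertia is borrowed from the height bound of Amoroso and Dvornicich~\cite{AD}.

\begin{lemma}\label{lem:inertia}
If $q\ge3$, then $N_0<2N/q$.
\end{lemma}

\begin{proof}
All sums below run over the points of $X_j$. Outside $X_j$, each of $g$ and $\tau g$ has at most $(pN-\sum\beta)/q$ poles. Since $\tau g-g$ is a nonzero function,
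\[
\sum\big(q\ord(\tau g-g)+2\beta\big)\le2pN.
\]
At every point of $X_j$ we have $q\ord(\tau g-g)\ge q\ord g=\alpha-\beta$. At an ordinary point we have $\ord(\tau g-g)\ge p$ by (a). Therefore
\[
pqN_0+\sum(\alpha+\beta)\le2pN.
\]
If $N_0\ge2N/q$, then $\sum(\alpha+\beta)=0$. Thus $N_0=N$, and the inequality gives $q\le2$.
\end{proof}

\begin{proposition}\label{prop:three}
If $q\ge3$, there is no Kummer pair.
\end{proposition}

\begin{proof}
For $q\ge4$, Lemma~\ref{lem:inertia} contradicts \eqref{eq:ordinary}. Let $q=3$. In no Kummer pair are $R$ and $R'$ proportional, since Lemma~\ref{lem:count} would then give $N_0\ge2N/3$. By (b) and symmetry, it follows that $ab\ne0$.

Put $G=g\cdot\tau g\cdot\tau^2g$ and $\eta=GR'/R$. Then
\begin{equation}\label{eq:norm}
G^3=\frac{R^3+a^3U^3}{R'^3+b^3U^3},\qquad
\eta^3=\frac{1+(aU/R)^3}{1+(bU/R')^3}.
\end{equation}
As $R$ and $R'$ are not proportional, $\eta\neq1$. So $H=GR'-R=R(\eta-1)$ is a nonzero meromorphic section of a line bundle of degree $pN$. Outside $X_j$ it has no more poles than $G$, hence at most $pN-\sum\beta$. Writing $c=\ord H+\beta$ at each point of $X_j$, we obtain
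\begin{equation}\label{eq:budget}
\sum c\le2pN.
\end{equation}

We now bound $c$ from below. Since $3\nmid p$, we have $\alpha=\min(p,\ord R)$ and $\beta=\min(p,\ord R')$. As $\alpha\equiv\beta\pmod3$, there are two cases.
\begin{itemize}
\item Suppose that $\alpha=\beta=p$. Then $G$ is a unit and $R,R'$ have order greater than $p$, so $c>2p$.
\item Suppose that $\alpha=\ord R$ and $\beta=\ord R'$ are multiples of $3$ smaller than $p$. The value of $\tau g/g$ at the point is a cube root of unity $\omega$, and that of $\tau^2g/g$ is $\omega^2$. Hence $G/g^3$ takes the value $1$, and so does $\eta=(G/g^3)(Q/R)(R'/Q')$. By \eqref{eq:norm}, $\ord(\eta-1)\ge3(p-\max(\alpha,\beta))$. Thus $c\ge\alpha+\beta+3p-3\max(\alpha,\beta)$.
\end{itemize}
In both cases $c\ge3p-2\max(\alpha,\beta)$. By Lemma~\ref{lem:count}, each of $\sum\alpha$ and $\sum\beta$ is at most $3\sum_{h\ge1}N/3^h=3N/2$. So \eqref{eq:budget} gives $3p-6\le2p$, and $p\in\{1,2,4,5\}$.

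If $p\le2$, every point of the second kind is ordinary. Then $c>2p$ everywhere, contrary to \eqref{eq:budget}. If $p\in\{4,5\}$, then $c\ge3p$ at ordinary points and $c\ge3p-6$ at all others. By \eqref{eq:ordinary},
\[
2pN\ge3pN-6(N-N_0)\ge(3p-4)N.
\]
This forces $p=4$ and $N_0=N/3$. Hence $R$ vanishes at exactly $N/3$ points of $X_j$, and it has two terms by Lemma~\ref{lem:count}.

This conclusion holds for every $j$ in the support of $Q$. So, after renumbering, $Q=a_1U_1+a_2U_2+a_3U_3$ has a zero on each of $X_1$, $X_2$ and $X_3$. The zero on $X_3$ gives
\[
a_1^3(t_3-t_1)^4=-a_2^3(t_3-t_2)^4.
\]
The other two zeros give the cyclic shifts of this equation. Multiplying the three equations yields $1=-1$.
\end{proof}

\subsection{Denominator two}

Now let $q=2$ and $p\ge3$. Kummer pairs can exist in this case. For example, $(U_1+U_2,\,U_1-U_2)$ is one when the zeros of its product lie over branch points. We will show that three real Fermat sums cannot be paired with one another.

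\begin{lemma}\label{lem:quadric}
If every point of $X_j$ is ordinary, then $Q'$ is proportional to $\tau_jQ$.
\end{lemma}

\begin{proof}
Put $w=\tau g/g$. By \eqref{eq:difference}, $w^2-1=-2U\Delta/(Q\cdot\tau Q')$, so $\deg w\le pN$. By (a), $w-1$ vanishes on the divisor $pX_j$. Hence $\deg w=pN$, and $w-1$ has the same zero divisor as $U$. Since $w^2-1$ has degree $2pN$, there is no cancellation in its formula. Thus $w+1$ has the same zero divisor as $\Delta$, and
\[
\frac{w-1}{w+1}=\frac{\gamma U}{\Delta}\qquad\text{for some }\gamma\in\CC^*.
\]
Solving for $w$ gives $w^2-1=4\gamma U\Delta/(\Delta-\gamma U)^2$. Comparing the two formulas, we get
\[
(\Delta-\gamma U)^2+2\gamma\,Q\cdot\tau Q'=0\qquad\text{on }X.
\]
The left side is a quadratic form of rank at most three in $U_1,\dots,U_m$. The products $U_iU_{i'}$ with $i<i'$ belong to distinct nontrivial characters of $\mu_2^m$, so the form is diagonal. It is therefore a linear relation among at most three of the polynomials $U_i^2=(t-t_i)^p$. Any three of these are independent because $p\ge2$. So the form is zero as a polynomial, and $Q$ and $\tau Q'$ are both proportional to $\Delta-\gamma U$.
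\end{proof}

For $p=1$, three of the polynomials $t-t_i$ are dependent. This is the origin of Example~\ref{ex:half}.

\begin{proposition}\label{prop:real}
Let $t_1<\dots<t_m$ be real, and let $(Q,Q')$ be a Kummer pair with real coefficients. Then $Q'$ is proportional to $\tau_{s_2}Q$, where $s_1<s_2$ are the two smallest indices in the support of $Q$.
\end{proposition}

\begin{proof}
At $t=t_j$, the terms of \eqref{eq:local} with $i<j$ are real and those with $i>j$ are purely imaginary. So a real Fermat sum has no zero on $X_j$ if exactly one index of its support is smaller than $j$, or exactly one is larger than $j$.

Let $s_1'<s_2'$ be the two smallest indices in the support of $Q'$. Suppose first that $\max(s_1,s_1')<\min(s_2,s_2')$. Then Lemma~\ref{lem:quadric} applies to $j=\min(s_2,s_2')$. It follows that the supports are equal and $j=s_2$, as claimed.

It remains to exclude the other case, in which we may assume $s_2\le s_1'$ by symmetry. Then $s_1$ is not in the support of $Q'$, so $(Q,\tau_{s_1}Q)$ is a real Kummer pair by (b). The first case shows that $\tau_{s_1}Q$ and $\tau_{s_2}Q$ are proportional. This forces the support of $Q$ to be $\{s_1,s_2\}$. Now the largest index in the support of $Q'$ is not in the support of $Q$. The same argument, with the order reversed, shows that $Q'=b_1U_{s_1'}+b_2U_{s_2'}$.

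The sum $Q$ has no zero on $X_{s_1}\cup X_{s_2}$. If $Q'$ has a zero on $X_j$, then $t_j$ solves
\[
b_1^2(t-t_{s_1'})^p=b_2^2(t-t_{s_2'})^p.
\]
This equation has at most one real solution, since $p$ is odd. So Lemma~\ref{lem:quadric} applies to $j=s_1$ or to $j=s_2$. It shows that the supports are equal, a contradiction.
\end{proof}

\subsection{The classification, and a third hidden layer}

\begin{theorem}\label{thm:two}
A real number $r>0$ lies in $\Exc_2(\RR)$ if and only if $r^2\in\ZZ$ or $r=1/2$. The same holds for $\Exc_2(\CC)$ provided that $r\notin\{3/2,5/2,7/2,\dots\}$.
\end{theorem}

\begin{proof}
The listed exponents are exceptional by Examples~\ref{ex:roots} and~\ref{ex:half}. Conversely, let $r>0$ be exceptional. If $r$ is irrational, then $r^2\in\ZZ$ by Theorem~\ref{thm:irrational}. If $r$ is an integer, there is nothing to prove.

Otherwise $r=p/q$ with $q\ge2$, and Lemma~\ref{lem:kummer} gives three Fermat sums, any two of which form a Kummer pair. By Proposition~\ref{prop:three}, $q=2$. This proves the statement over $\CC$. Over $\RR$, if $p\ge3$, then Proposition~\ref{prop:real} shows that the second and third sums are proportional to the same conjugate of the first. This is impossible, so $r=1/2$.
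\end{proof}

One might expect deeper networks to add only further roots to this list. Over $\CC$ they add more.

\begin{proposition}\label{prop:third}
The exponent $1/3$ lies in $\Exc_3(\CC)$ but not in $\Exc_2(\CC)$.
\end{proposition}

\begin{proof}
The second assertion is part of Theorem~\ref{thm:two}. For the first, consider
\[
u=\big(x_1^{1/3},\ x_2^{1/3},\ -(x_1+x_2)^{1/3}\big).
\]
Its coordinates lie in $\Span\cN_1$. It defines a nonconstant germ $[u]$ of a map to the cubic $Y\colon u_1^3+u_2^3+u_3^3=0$, and $[u(\one)]$ is not a flex. Take a flex $O$ as the origin of $Y$. The flexes are then the nine points $T\in Y[3]$. Let $\lambda_T$ be the linear form of the tangent at $T$, whose divisor is $3T$. As $\lambda_T(u(\one))\ne0$, any cube root of $\lambda_T(u)$ lies in $\Span\cN_2$.

We use the construction of the Weil pairing $e_3$ \cite[III.8]{Silverman}. There are rational functions $g_T$ on $Y$ with
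\[
g_T(z)^3=(\lambda_T/\lambda_O)(3z),\qquad g_T(z+S)=e_3(S,T)\,g_T(z)\quad(S\in Y[3]).
\]
They lie in the Riemann--Roch space $\mathcal L(Z)$ of $Z=\sum_{S\in Y[3]}S$, which has dimension nine. The pairing is nondegenerate, so they belong to distinct characters of $Y[3]$ and form a basis. The points of $Y[3]$ sum to $O$, so there is a function $\phi$ with divisor $9O-Z$. Let $\wp$ be a function with a double pole at $O$ and no other pole. Then $\phi\cdot(\wp-c)^3\in\mathcal L(Z)$ for every $c\in\CC$.

Choose a germ $z(x)\in Y$ with $3z=[u]$. Each $\lambda_O(u)^{1/3}g_T(z)$ is a cube root of $\lambda_T(u)$. Therefore
\[
Q_c=\lambda_O(u)^{1/3}\,\phi(z)\,\big(\wp(z)-c\big)^3\in\Span\cN_2.
\]
Since $z(\one)\notin Y[3]$, we have $Q_c(\one)\ne0$ for all but one value of $c$. The germs $(Q_c/Q_c(\one))^{1/3}$ are infinitely many distinct elements of $\cN_3$ in a space of dimension two. Lemma~\ref{lem:independence} completes the proof.
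\end{proof}

\section{Outlook}\label{s:outlook}

\subsubsection*{Rational exponents at greater depth}
By Theorem~\ref{thm:irrational}, every exceptional exponent has a rational power. We do not know a single rational exponent that is non-exceptional at all depths. The argument of Section~\ref{s:two} uses an automorphism that changes one neuron and fixes all of its zeros, and deeper layers need not have one. We also do not know whether Proposition~\ref{prop:third} holds with real weights.

\subsubsection*{Remaining cases with two hidden layers}
Our results decide whether $r\in\Exc_2(\CC)$ for every nonzero complex $r$ except the negative non-integer rationals and $3/2,5/2,\dots$. For negative $r$, a Fermat sum has poles, and its number of zeros grows with the width. For half-integers, we used real weights to find a fiber on which every point is ordinary.

\subsubsection*{Critical exponents}
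Corollary~\ref{cor:finite} gives no explicit bound on the exponents that it excludes. Example~\ref{ex:golden} shows that the differential can degenerate at a reduced weight for algebraic numbers that are not radicals. It would be interesting to describe these numbers.

\end{document}
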